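# A Token-Counting Proof for Cascade-Aware Suppression of Transmission

Claude

*Autonomous unpublished manuscript*

## Abstract

When only $k$ members of a set $\mathbf P$ of virally unsuppressed individuals can be treated, the choice of recipients determines how far an infection spreads. Kangaslahti et al. proved that their algorithm CAST approximates the least expected number of new infections within a factor of $2\sqrt{|\mathbf P|}$, up to an additive sampling error. That factor comes from a Minimum-$k$-Union subroutine which repeatedly solves a minimum-ratio problem by network flow or linear programming. We show that one greedy pass can replace this subroutine, and we analyze the pass by counting tokens. With the same samples, the factor becomes $2\sqrt{k+1}\le 2\sqrt{|\mathbf P|}$ and the failure probability falls from $2\delta$ to $\delta/2$. The only outside result used is Hoeffding's inequality. An appendix completes the proof for CAST with its original subroutine as well.

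## 1 Introduction

Antiretroviral therapy protects people living with HIV and also protects their partners [CCM+11]. An agency that can offer intensive support to only some patients therefore has reason to consider the infections that each treatment would avert. This is hard to optimize because cascades overlap: treating one person may achieve little while another can still infect the same contacts.

Kangaslahti, Choo, Tambe, van Heerden and Johnson [KCT+26] model this choice as Minimizing Infection via Node Treatment (MINT), and propose Cascade-Aware Suppression of Transmission (CAST) to solve it. Write $F$ for the expected number of new infections and $\mathbf S^\star$ for an optimal treatment set. Their main result (Theorem 10) is that CAST runs in polynomial time and returns a set $\hat{\mathbf S}$ with

$$
\Pr\Big[F(\hat{\mathbf S})\le 2\sqrt{|\mathbf P|}\cdot F(\mathbf S^\star)+\varepsilon\big(1+2\sqrt{|\mathbf P|}\big)\Big]\ge 1-2\delta. \tag{1}
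$$

Their proof, the simplest earlier one we know, reduces a sampled instance to Minimum-$k$-Union (MkU) and then invokes [CDK+18]. Most of the work lies in that citation, which supplies both an exact algorithm for a minimum-ratio problem and a two-phase analysis of repeated calls to it. In this work, we obtain (1) without solving any auxiliary optimization problem.

**Contributions.**

1. **One Greedy Pass**: We keep the sampling steps of CAST and replace its subroutine with a single scan of the sampled sets. A short count proves the approximation ratio (Lemma 4). It uses no flows, linear programs or submodularity, and it does not guess the optimum.
2. **One Tail Bound**: We apply Hoeffding's inequality directly to the comparison between a candidate and the optimum (Lemma 5). This replaces the uniform approximation of $F$ and the chain of estimates built on it.
3. **The Full Guarantee**: We prove a strengthening of (1) for both the simplified and the original algorithm (Theorem 3). The token argument applies to the simplified one. For the original, Appendix B combines Lemma 5 with a condensed form of the argument of [CDK+18].

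## 2 Preliminaries and Related Work

**Notation.** As in [KCT+26], sets are bold and graphs are calligraphic. We write $[m]=\{1,\dots,m\}$.

**Concentration bounds.** We need only the lower tail of Hoeffding's inequality.

**Theorem 1** ([Hoe63]). *Let $Y_1,\dots,Y_m$ be independent random variables with common mean $\mu$ and values in an interval of length $L>0$. For every $s>0$,*

$$
\Pr\Big[\frac1m\sum_{i=1}^m Y_i\le\mu-s\Big]\le\exp\big(-2ms^2/L^2\big).
$$

Applying a tail bound to the difference between a candidate and an optimal solution is a standard device in sample average approximation [KSH02]. Lemma 5 weights that difference by the approximation ratio.

**Minimum-$k$-Union.** In MkU, one picks a prescribed number of sets from a family of $n$ so that their union is as small as possible. The closest earlier result is the $2\sqrt n$-approximation of Chlamtáč, Dinitz, Konrad, Kortsarz and Rabanca [CDK+18]. We borrow their idea of missing the cardinality target slightly and making up the difference with individually small sets. Chlamtáč, Dinitz and Makarychev [CDM17] achieve $O(n^{1/4+\eta})$ for every fixed $\eta>0$ with a much more involved algorithm, which also solves minimum-ratio problems.

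**Cuts and maximal packings.** Hayrapetyan, Kempe, Pál and Svitkina [HKPS05] use minimum cuts to trade a budget overrun against the size of an outbreak. Our tokens can be read as a flow that is only maximal, rather than maximum. Selecting the saturated nodes of a maximal packing is the idea behind the vertex cover algorithm of Bar-Yehuda and Even [BE81]. We have not found the resulting MkU algorithm or its analysis in earlier work.

**Influence minimization and node blocking.** Recent sampling methods for influence minimization [Che26, CW26] keep the sources fixed and block other nodes. MINT removes the sources themselves, which is what makes its objective the size of a union.

## 3 Formalizing the Intervention

Infection follows the Independent Cascade model in its live-edge form [KKT03].

**Definition 2** (MINT [KCT+26]). Let $\mathcal G=(\mathbf V,\mathbf E,w)$ be a directed graph whose nodes are split into positive nodes $\mathbf P$ and negative nodes $\mathbf N$, with no edge entering $\mathbf P$. A realization $\mathcal H\sim\mathcal G$ keeps each edge $e$ independently with probability $w_e$. For $\mathbf S\subseteq\mathbf P$, let $f_{\mathcal H}(\mathbf S)$ be the number of negative nodes reachable from $\mathbf P\setminus\mathbf S$ in $\mathcal H[\mathbf V\setminus\mathbf S]$. Given a budget $k$, the task is to minimize $F(\mathbf S)=\mathbb E[f_{\mathcal H}(\mathbf S)]$ subject to $|\mathbf S|\le k$.

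We assume $k<|\mathbf P|$ and $\mathbf N\ne\emptyset$, since otherwise it is trivial to achieve $F=0$.

Given realizations $\mathcal H_1,\dots,\mathcal H_m$, define for $v\in\mathbf P$ and $\mathbf A\subseteq\mathbf P$

$$
\mathbf R_v=\{(i,u)\in[m]\times\mathbf N: v\text{ reaches }u\text{ in }\mathcal H_i\},\qquad \mathbf R(\mathbf A)=\bigcup_{v\in\mathbf A}\mathbf R_v .
$$

No edge enters $\mathbf P$, so a path that starts in $\mathbf P\setminus\mathbf S$ never meets $\mathbf S$. Hence, as observed in [KCT+26],

$$
\sum_{i=1}^m f_{\mathcal H_i}(\mathbf S)=|\mathbf R(\mathbf P\setminus\mathbf S)|. \tag{2}
$$

## 4 Token-Based Suppression of Transmission (Token-CAST)

Algorithm 1 places a few tokens on every sampled infection and lets the positive nodes take turns collecting a fixed quota. A node that misses its quota reaches only infections whose tokens are already gone. The budget is spent on nodes that meet it.

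> **Algorithm 1: Token-CAST**
>
> **Input:** network $\mathcal G$, budget $k$, parameters $\varepsilon,\delta\in(0,1)$
> **Output:** $\hat{\mathbf S}\subseteq\mathbf P$ with $|\hat{\mathbf S}|\le k$
>
> 1. Set $m=\Big\lceil\frac{|\mathbf N|^2}{2\varepsilon^2}\ln\frac{2^{|\mathbf P|+1}}{\delta}\Big\rceil$.
> 2. Draw $\mathcal H_1,\dots,\mathcal H_m\sim\mathcal G$ independently.
> 3. Compute $\mathbf R_v$ for every $v\in\mathbf P$.
> 4. Sort $\mathbf P$ by non-increasing $|\mathbf R_v|$, and let $\tau$ be the size of the $(k+1)$-st set. Place $t=\lfloor\sqrt{k+1}\rfloor$ tokens on each element of $[m]\times\mathbf N$.
> 5. In sorted order, each $v$ removes any $\tau$ of the tokens still on $\mathbf R_v$, or all of them if there are fewer than $\tau$. Call $v$ *full* if it removes $\tau$ tokens.
> 6. Return the first $k$ full nodes, or all full nodes if there are fewer than $k$.

Lines 1–3 are those of CAST. In place of Lines 4–6, CAST runs the MkU algorithm of [CDK+18] to choose $|\mathbf P|-k$ nodes to leave untreated.

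**Theorem 3.** *Fix $\varepsilon,\delta\in(0,1)$, and let $\mathbf S^\star$ be an optimal solution to MINT. Let $\hat{\mathbf S}$ be the output of either*

- *(a) Token-CAST, with $\alpha=2\sqrt{k+1}$, or*
- *(b) CAST, with $\alpha=2\sqrt{|\mathbf P|}$.*

*Then $|\hat{\mathbf S}|\le k$ and*

$$
\Pr\big[F(\hat{\mathbf S})\le\alpha\cdot F(\mathbf S^\star)+\varepsilon(1+\alpha)\big]\ge1-\delta/2 .
$$

*Both algorithms run in time polynomial in $|\mathbf V|$, $|\mathbf E|$, $\varepsilon^{-1}$ and $\log\delta^{-1}$.*

Since $k+1\le|\mathbf P|$, each case gives (1). The proof rests on two lemmas. Lemma 4 is deterministic and bounds the cost of the output on the sample. Lemma 5 transfers any such bound to $F$.

**Lemma 4.** *For arbitrary sets $\mathbf R_v$ and every $\mathbf S\subseteq\mathbf P$ with $|\mathbf S|\le k$, the set $\hat{\mathbf S}$ produced by Lines 4–6 satisfies*

$$
|\mathbf R(\mathbf P\setminus\hat{\mathbf S})|\le2\sqrt{k+1}\cdot|\mathbf R(\mathbf P\setminus\mathbf S)|.
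$$

*Proof.* Let $z=|\mathbf R(\mathbf P\setminus\mathbf S)|$. One of the first $k+1$ nodes lies outside $\mathbf S$, so $\tau\le z$.

*Tokens removed.* The nodes of $\mathbf S$ remove at most $k\tau$ tokens. All other nodes draw from the $tz$ tokens placed on $\mathbf R(\mathbf P\setminus\mathbf S)$. The total number $M$ of removed tokens therefore satisfies

$$
M\le k\tau+tz .
$$

Let $d$ be the number of full nodes outside $\hat{\mathbf S}$. If $d>0$, there are $k+d$ full nodes, so $(k+d)\tau\le M$. Thus $d\tau\le tz$, which also holds if $d=0$.

*Tokens left.* Consider a node $v\notin\hat{\mathbf S}$. If $v$ is not full, no token is left on $\mathbf R_v$. If $v$ is full, at least $k$ nodes precede it, so $|\mathbf R_v|\le\tau$. In that case $\mathbf R_v$ started with at most $t\tau$ tokens and $v$ removed $\tau$ of them, leaving at most $(t-1)\tau$.

Every token placed on $\mathbf R(\mathbf P\setminus\hat{\mathbf S})$ is either removed or left, so

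$$
t\,|\mathbf R(\mathbf P\setminus\hat{\mathbf S})|\;\le\;M+(t-1)\,d\tau\;\le\;kz+tz+(t-1)\,tz\;=\;(k+t^2)\,z .
$$

Finally, $(\sqrt{k+1}-t)^2\le1$ rearranges to $k+t^2\le2t\sqrt{k+1}$. Dividing by $t\ge1$ gives the claim. ∎

**Lemma 5.** *Let $\alpha\ge1$, and draw the sample as in Lines 1–2. Suppose that $\hat{\mathbf S}\subseteq\mathbf P$, which may depend on the sample, always satisfies*

$$
\sum_{i=1}^m f_{\mathcal H_i}(\hat{\mathbf S})\le\alpha\sum_{i=1}^m f_{\mathcal H_i}(\mathbf S^\star).
$$

*Then $\Pr\big[F(\hat{\mathbf S})>\alpha F(\mathbf S^\star)+\varepsilon(1+\alpha)\big]\le\delta/2$.*

Appendix A proves Lemma 5 and then Theorem 3.

## 5 Conclusion and Discussion

The guarantee of CAST can be reached by sorting the sampled sets and scanning them once. Two counts, of the tokens removed and the tokens left, replace both the exact minimum-ratio algorithm and the analysis of its repeated use. Since Lemma 4 holds for arbitrary sets, it also gives a flow-free $2\sqrt n$-approximation for MkU on $n$ sets, with linear running time after sorting.

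Our results concern worst-case guarantees only. Token-CAST may select different individuals from CAST, so the experiments of [KCT+26] do not carry over to it, and we have run none of our own.

## A Deferred proofs

*Proof of Lemma 5.* Fix a set $\mathbf S\subseteq\mathbf P$ with $F(\mathbf S)>\alpha F(\mathbf S^\star)+\varepsilon(1+\alpha)$. The variables

$$
Y_i=f_{\mathcal H_i}(\mathbf S)-\alpha f_{\mathcal H_i}(\mathbf S^\star)
$$

are independent, lie in an interval of length $(1+\alpha)|\mathbf N|$, and have a common mean greater than $(1+\alpha)\varepsilon$. The event $\hat{\mathbf S}=\mathbf S$ forces $\sum_iY_i\le0$. By Theorem 1 and the choice of $m$, it has probability at most

$$
\exp\big(-2m\varepsilon^2/|\mathbf N|^2\big)\le\delta/2^{|\mathbf P|+1}.
$$

Summing over the at most $2^{|\mathbf P|}$ such sets proves the lemma. ∎

*Proof of Theorem 3.* For (a), Line 6 ensures $|\hat{\mathbf S}|\le k$. By (2), Lemma 4 with $\mathbf S=\mathbf S^\star$ is exactly the hypothesis of Lemma 5, which gives the probability bound.

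For the running time, $m=O\big(|\mathbf N|^2\varepsilon^{-2}(|\mathbf P|+\log\delta^{-1})\big)$, and Lines 2–3 take $m$ samples and $m|\mathbf P|$ graph searches. With one token counter per element, Lines 4–6 take one sort and one scan of each $\mathbf R_v$.

For (b), use Proposition 6 below in place of Lemma 4. ∎

## B The Original Subroutine

This appendix is needed only for Theorem 3(b). The algorithm and its charging argument are due to [CDK+18, Theorem 3.1]. We include a proof so that no part of (1) is left to that citation.

Let $n=|\mathbf P|$ and $p=n-k$. Starting from $\mathbf A=\emptyset$, CAST proceeds as follows.

1. While $p-|\mathbf A|>\sqrt n$, find a nonempty block $\mathbf B\subseteq\mathbf P\setminus\mathbf A$ minimizing $|\mathbf R(\mathbf B)|/|\mathbf B|$, and add $\min\{|\mathbf B|,\,p-|\mathbf A|\}$ of its nodes to $\mathbf A$.
2. Add to $\mathbf A$ the $p-|\mathbf A|$ remaining nodes with the smallest sets $\mathbf R_v$, and return $\hat{\mathbf S}=\mathbf P\setminus\mathbf A$.

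The pseudocode in the arXiv version of [CDK+18] prints the loop test at the end of the loop. We test before every iteration, including the first, as their analysis requires.

**Proposition 6.** *This procedure runs in polynomial time and returns $k$ nodes. For every $\mathbf S\subseteq\mathbf P$ with $|\mathbf S|\le k$, it satisfies $|\mathbf R(\mathbf P\setminus\hat{\mathbf S})|\le2\sqrt n\cdot|\mathbf R(\mathbf P\setminus\mathbf S)|$.*

*Proof.* The procedure ends with $|\mathbf A|=p$, so it returns $k$ nodes. Let $z=|\mathbf R(\mathbf P\setminus\mathbf S)|$. At all times, at least $p-|\mathbf A|$ nodes lie outside $\mathbf S\cup\mathbf A$, and their sets together cover at most $z$ elements. Every block of Step 1 therefore has $|\mathbf R(\mathbf B)|\le|\mathbf B|\,z/\sqrt n$. The blocks are disjoint, so they cover at most $\sqrt n\,z$ elements in total. By the same observation, Step 2 adds at most $\sqrt n$ sets, each of size at most $z$. This proves the bound.

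It remains to find each of the at most $n$ blocks, for which we use the network of [Rhy70] and the iteration of [Din67]. Given a rational $\lambda\ge0$, join a source to each $v\in\mathbf P\setminus\mathbf A$ with capacity $\lambda$. Join $v$ to each element of $\mathbf R_v$ with infinite capacity, and join each element to a sink with capacity $1$. The cheapest cut whose source side meets $\mathbf P\setminus\mathbf A$ in $\mathbf B$ has capacity

$$
\lambda|\mathbf P\setminus\mathbf A|+|\mathbf R(\mathbf B)|-\lambda|\mathbf B|.
$$

A minimum cut, computable in polynomial time [EK72], thus either yields a nonempty block of ratio below $\lambda$ or shows that none exists. Start with $\mathbf B=\mathbf P\setminus\mathbf A$, set $\lambda$ to the ratio of the current block, and repeat until no better block exists. The ratio strictly decreases and has at most $n(m|\mathbf N|+1)$ possible values, so polynomially many cuts suffice. ∎
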